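# A Short Proof of a Corrected Convergence Theorem for Sampling and Penalty Approximations of Stochastic Programs with Complementarity Constraints and Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the main theorem of Lin and Fukushima on limits of stationary points in their Monte Carlo sampling and penalty method. We show that the theorem is false as stated, and we give a short proof of a corrected version. Suppose that the sample space is compact and that the data and their first derivatives are jointly continuous. Then, with probability one, every feasible accumulation point of Karush-Kuhn-Tucker (KKT) points of the approximations is a Fritz John point. If the extended Mangasarian-Fromovitz constraint qualification holds there, it is a KKT point, with multipliers on finitely many scenarios. Under this qualification, we also determine exactly when the original conclusion, the existence of a multiplier function, holds for all objectives.

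**Key words.** Stochastic complementarity constraints, sample average approximation, quadratic penalty, semi-infinite program, constraint qualification, counterexample.

## 1 Introduction

Sampling methods for stochastic programs with complementarity constraints have been studied for several models. Birbil et al. [3] and Liu et al. [10] treated one-stage problems, and Lin [8] treated stochastic complementarity problems with recourse. Our subject is the here-and-now model of Lin and Fukushima [9]:

$$
\begin{aligned}
\min\quad & \mathbb E[f(x,y,\omega)+\sigma\|z(\omega)\|^2]\\
\text{s.t.}\quad & g(x)\le 0,\quad h(x)=0,\\
& 0\le y\perp F(x,y,\omega)+z(\omega)\ge 0,\quad z(\omega)\ge0\quad\text{a.s.}
\end{aligned}\tag{1.1}
$$

Here $x\in\Re^n$, $y\in\Re^m$, $\sigma>0$, and $f,g,h,F$ take values in $\Re,\Re^{s_1},\Re^{s_2},\Re^m$. Put $w:=(x,y)$ and

$$
u:=\max\{-F,0\},\qquad v:=\max\{F,0\},\qquad \theta:=f+\sigma\|u\|^2,\qquad c_i:=y_iF_i .
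$$

In [9], the recourse variable is eliminated by taking $z=u$, and the convergence theory concerns the resulting problem

$$
\begin{aligned}
\min\quad & \mathbb E[\theta(w,\omega)]\\
\text{s.t.}\quad & w\in\mathcal F:=\{(x,y)\mid g(x)\le0,\ h(x)=0,\ y\ge0\},\\
& c_i(w,\omega)\le0\quad\text{a.s.},\quad i=1,\dots,m.
\end{aligned}\tag{1.2}
$$

The main result [9, Theorem 4.2] asserts that, under a constraint qualification imposed almost surely, feasible limits of KKT points of sampled and penalized problems admit a multiplier function $\delta(\omega)$. **This assertion is false, so it cannot be proved at its stated strength.** Under the standing assumptions below, we prove the following instead.

- The assertion becomes true after two changes (Theorem 4.2). The constraint qualification is imposed at *every* active scenario in the support, and the multipliers are allowed to be *point masses*. With no qualification, the Fritz John conditions hold.
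- Neither change suffices alone (Example 4.1).
- Under the corrected qualification, the original conclusion holds for all objectives exactly when one cone inclusion holds (Theorem 4.3). The original theorem holds unchanged under one extra hypothesis, which is automatic for finite support (Corollary 4.1).

We also prove the companion result on optimal solutions [9, Theorem 4.1] in full, without its Hölder assumption.

The proof of Theorem 4.2 rests on one observation. After scaling, the KKT equation of an approximation expresses zero as a convex combination of vectors close to a fixed compact set, so zero lies in the convex hull of that set. The only tools are the strong law of large numbers and the compactness of the convex hull of a compact subset of $\Re^N$. No Hölder estimates, bounds on multipliers, limits of measures, or Radon-Nikodym derivatives are needed.

The closest earlier work we know, apart from [9], is that of Geiersbach and Milz [4, Sections 3.2 and 4.4]. They prove consistency of solutions and KKT points of penalized sample approximations in Banach spaces, imposing the constraints on the support and taking weak* limits of multipliers. Theorems 4.1 and 4.2 are finite-dimensional relatives of their results, and we do not claim this consistency principle as new. Singular multipliers for almost sure constraints were studied by Rockafellar and Wets [12]. Our argument combines John's convex hull of active gradients [7] with McShane's scaling of penalty multipliers [11], in the manner of sequential optimality conditions [2].

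**Standing assumptions and notation.** The set $\Omega\subset\Re^l$ is compact, and $\omega$ has Borel distribution $p$ with support $S\subseteq\Omega$. The functions $g,h$ are continuously differentiable. The functions $f,F$ and their first derivatives in $w$ are continuous on $\Re^{n+m}\times\Omega$. This is how we read the smoothness assumption of [9], whose proof bounds the derivatives of $F$ uniformly over the samples. It follows that $\theta$ and $c_i$ have the same smoothness.

All gradients are taken in $w$, with $g,h$ regarded as functions of $w$. We write $e_i\in\Re^{n+m}$ for the gradient of $y_i$, so that $\nabla c_i=y_i\nabla F_i+F_ie_i$. The closed unit ball is denoted by $\mathbb B$.

## 2 Optimality Conditions

A continuous function of $\omega$ is nonpositive almost surely if and only if it is nonpositive on $S$. Hence the inequality constraints of (1.2) are

$$
g_j(w)\le0,\qquad -y_i\le0,\qquad c_i(w,\omega)\le0\quad(\omega\in S).
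$$

We list them as $G_t(w)\le0$, $t\in T$, where $T$ is the disjoint union of $s_1+m$ points and $m$ copies of $S$. Then $T$ is a compact metric space, and $G_t(w)$ and $\nabla G_t(w)$ are continuous in $(w,t)$.

Let $w^*$ be feasible for (1.2). The set of active gradients

$$
A:=\{\nabla G_t(w^*)\mid t\in T,\ G_t(w^*)=0\}
$$

is compact, and possibly empty. We call a scenario $\omega\in S$ *active for $i$* if $c_i(w^*,\omega)=0$. The following notions are standard in semi-infinite programming [6, 7].

**Definition 2.1** *The point $w^*$ is a Fritz John point of (1.2) if there are finitely many $a_r\in A$ and numbers $\lambda_0\ge0$, $\lambda_r\ge0$, $\beta_j\in\Re$, not all zero, with*

$$
\lambda_0\,\mathbb E[\nabla\theta(w^*,\omega)]+\sum_r\lambda_ra_r+\sum_j\beta_j\nabla h_j(w^*)=0.
$$

*It is a KKT point if one can take $\lambda_0=1$.*

The stationarity of [9, Definition 2.1] uses a multiplier function in place of finitely many scenarios. It can be written as follows.

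**Definition 2.2** *Let $K$ be the convex cone of all vectors*

$$
\sum_j\alpha_j\nabla g_j(w^*)+\sum_j\beta_j\nabla h_j(w^*)-\sum_i\gamma_ie_i+\mathbb E\Big[\sum_i\delta_i(\omega)\nabla c_i(w^*,\omega)\Big],
$$

*where the expectation exists, $\alpha,\gamma\ge0$, $\alpha_jg_j(w^*)=0$, $\gamma_iy_i^*=0$, and almost surely $\delta_i(\omega)\ge0$ and $\delta_i(\omega)c_i(w^*,\omega)=0$. The point $w^*$ is LF-stationary if $-\mathbb E[\nabla\theta(w^*,\omega)]\in K$.*

We next compare two constraint qualifications. Both require the $\nabla h_j(w^*)$ to be linearly independent. Both also ask for a vector $d$ such that

$$
d^T\nabla h_j(w^*)=0\ \ (\text{all }j),\qquad d^T\nabla g_j(w^*)<0\ \ (g_j(w^*)=0),\qquad d^Te_i>0\ \ (y_i^*=0)\tag{2.1}
$$

and, for each $i$,

$$
d^T\nabla c_i(w^*,\omega)<0.\tag{2.2}
$$

They differ in the range of $\omega$.

- The *extended Mangasarian-Fromovitz constraint qualification* (EMFCQ) requires (2.2) for every $\omega$ active for $i$. Thus $d^Ta<0$ for all $a\in A$.
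- The *generalized* qualification (GMFCQ) of [9, Definition 4.2] requires (2.2) for almost every $\omega$ that is active for $i$ and satisfies $(y_i^*,F_i(w^*,\omega))\neq(0,0)$.

In [9], the GMFCQ is used together with the condition

$$
p(F_i(w^*,\omega)=0)=0\quad\text{or}\quad p(F_i(w^*,\omega)>0)>0,\qquad\text{whenever }y_i^*=0.\tag{2.3}
$$

**Lemma 2.1** *The GMFCQ and (2.3) together are equivalent to the EMFCQ with "every $\omega$" weakened to "almost every $\omega$". They imply that $F_i(w^*,\omega)<0$ a.s. whenever $y_i^*=0$.*

**Proof.** If $y_i^*>0$, the requirements on $d$ coincide. If $y_i^*=0$, all scenarios are active for $i$, and $d^T\nabla c_i(w^*,\omega)=F_i(w^*,\omega)\,d^Te_i$ with $d^Te_i>0$. The GMFCQ for this $i$ therefore says that $F_i(w^*,\omega)\le0$ a.s. This excludes the second alternative in (2.3). Combined with the first, it says that $F_i(w^*,\omega)<0$ a.s., which is (2.2) for almost every $\omega$. ∎

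## 3 Monte Carlo Sampling and Penalty Approximations

Let $\omega_1,\omega_2,\dots$ be independent with distribution $p$, and write $\mathbb E_k[\varphi(\omega)]:=\frac1k\sum_{\ell=1}^k\varphi(\omega_\ell)$. Given positive numbers $\rho_k\to\infty$, the method of [9] solves

$$
\min_{w\in\mathcal F}\ \ \mathbb E_k\Big[\theta(w,\omega)+\rho_kP(w,\omega)\Big],\qquad P:=\sum_{i=1}^m y_i^2v_i^2 .\tag{3.1}
$$

For $w\in\mathcal F$, we have $P(w,\omega)=0$ if and only if $c_i(w,\omega)\le0$ for all $i$.

Since $v_i^2=v_iF_i$, the gradient of $y_i^2v_i^2$ is $2y_iv_i\nabla c_i$. A KKT point $w^k\in\mathcal F$ of (3.1) thus satisfies

$$
\begin{aligned}
0={}&\mathbb E_k[\nabla\theta(w^k,\omega)]+\sum_j\alpha_j^k\nabla g_j(w^k)+\sum_j\beta_j^k\nabla h_j(w^k)\\
&+\sum_i\Big(-\gamma_i^ke_i+\frac{2\rho_k}{k}\sum_{\ell=1}^k y_i^k\,v_i(w^k,\omega_\ell)\,\nabla c_i(w^k,\omega_\ell)\Big),
\end{aligned}\tag{3.2}
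$$

where $\alpha^k,\gamma^k\ge0$, $\alpha_j^kg_j(w^k)=0$, and $\gamma_i^ky_i^k=0$.

The randomness of the sample is handled once, by the argument of Varadarajan [13].

**Lemma 3.1** *There is an event of probability one on which all $\omega_\ell$ lie in $S$ and*

$$
\mathbb E_k[\psi(w^k,\omega)]\to\mathbb E[\psi(w^*,\omega)]
$$

*for every continuous $\psi$ on $\Re^{n+m}\times\Omega$ and every sequence or subsequence $w^k\to w^*$.*

**Proof.** The first claim follows from $p(S)=1$. By the strong law of large numbers, almost surely $\mathbb E_k[\varphi]\to\mathbb E[\varphi]$ for all $\varphi$ in a fixed countable dense subset of $C(\Omega)$. Both $\mathbb E_k$ and $\mathbb E$ are 1-Lipschitz in the supremum norm. Hence, on this event, $\mathbb E_k[\varphi_k]\to\mathbb E[\varphi]$ whenever $\varphi_k\to\varphi$ in $C(\Omega)$. Since $\Omega$ is compact, this applies to $\varphi_k=\psi(w^k,\cdot)$. ∎

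## 4 Convergence Analysis

We work on the event of Lemma 3.1 from now on. It does not depend on $w^*$, so accumulation points may depend on the sample.

### 4.1 Limiting behavior of optimal solutions

The next result contains [9, Theorem 4.1]. Its proof is the usual penalty comparison; see also [4, Proposition 3.4].

**Theorem 4.1** *With probability one, every accumulation point of optimal solutions $w^k$ of (3.1) is an optimal solution of (1.2).*

**Proof.** Let $w^k\to w^*=(x^*,y^*)\in\mathcal F$ along a subsequence. Let $w$ be any feasible point of (1.2); one such point is $(x^*,0)$. Since $P(w,\cdot)=0$ on $S$,

$$
\mathbb E_k[\theta(w^k,\omega)]+\rho_k\mathbb E_k[P(w^k,\omega)]\le\mathbb E_k[\theta(w,\omega)].
$$

All three averages converge by Lemma 3.1. Dividing by $\rho_k$ and taking limits gives $\mathbb E[P(w^*,\omega)]=0$, so $w^*$ is feasible. Dropping the penalty term instead gives $\mathbb E[\theta(w^*,\omega)]\le\mathbb E[\theta(w,\omega)]$. ∎

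### 4.2 Limiting behavior of stationary points

We first isolate the convexity argument.

**Lemma 4.1** *Let $A\subset\Re^N$ be compact, and let $q^k\to q$ and $b_j^k\to b_j$ for $j=1,\dots,s$. Suppose that*

$$
q^k+\sum_{a\in A_k}\lambda_a^k\,a+\sum_j\beta_j^kb_j^k=0,\qquad\lambda_a^k\ge0,\tag{4.1}
$$

*where the sets $A_k$ are finite and, for each $\epsilon>0$, lie in $A+\epsilon\mathbb B$ for all large $k$. Then*

$$
\lambda_0q+\sum_r\lambda_ra_r+\sum_j\beta_jb_j=0\tag{4.2}
$$

*for finitely many $a_r\in A$ and numbers $\lambda_0,\lambda_r\ge0$, $\beta_j\in\Re$, not all zero. If the $b_j$ are linearly independent and some $d$ orthogonal to them satisfies $d^Ta<0$ on $A$, then $\lambda_0>0$.*

**Proof.** Pass to a subsequence on which each $\beta_j^k$ has constant sign. Changing the signs of $\beta_j^k,b_j^k,b_j$ where necessary, we may assume $\beta_j^k\ge0$. The set

$$
C:=\operatorname{conv}\big(A\cup\{q,b_1,\dots,b_s\}\big)
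$$

is compact. Given $\epsilon>0$, the convex set $C+\epsilon\mathbb B$ contains $q^k$, $A_k$, and all $b_j^k$ for large $k$. Dividing (4.1) by the sum of its coefficients, which is at least one, shows that $0\in C+\epsilon\mathbb B$. Since $\epsilon$ is arbitrary, $0\in C$. This gives (4.2).

Suppose that the additional hypothesis holds and $\lambda_0=0$. Multiplying (4.2) by $d^T$ shows that all $\lambda_r$ vanish. Linear independence then gives $\beta=0$, a contradiction. ∎

We can now prove the corrected theorem.

**Theorem 4.2** *With probability one, the following holds. Let $w^k$ be a KKT point of (3.1) for all large $k$, and let $w^*$ be an accumulation point of $\{w^k\}$ that is feasible for (1.2). Then $w^*$ is a Fritz John point of (1.2). If the EMFCQ holds at $w^*$, then $w^*$ is a KKT point of (1.2).*

**Proof.** Pass to a subsequence with $w^k\to w^*$. In (3.2), the gradient of an inequality constraint $G_t$ has a nonnegative coefficient, which is positive only if $G_t(w^k)\ge0$. Let $A_k$ consist of the gradients $\nabla G_t(w^k)$ with positive coefficients. Then (3.2) has the form (4.1), with

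$$
q^k=\mathbb E_k[\nabla\theta(w^k,\omega)]\to\mathbb E[\nabla\theta(w^*,\omega)],\qquad b_j^k=\nabla h_j(w^k)\to\nabla h_j(w^*).
$$

Suppose that, for some $\epsilon>0$, the inclusion $A_k\subseteq A+\epsilon\mathbb B$ fails infinitely often. By compactness of $T$, along a subsequence there are $t_k\to t$ with $G_{t_k}(w^k)\ge0$ and $\nabla G_{t_k}(w^k)\notin A+\epsilon\mathbb B$. Continuity and feasibility give $G_t(w^*)=0$. Hence $\nabla G_{t_k}(w^k)\to\nabla G_t(w^*)\in A$, a contradiction.

Lemma 4.1 therefore applies and gives both assertions. ∎

**Remark 4.1** By Lemma 2.1, the second alternative in (2.3) never occurs under the GMFCQ. The EMFCQ excludes it too. The appendix covers this case under a weaker qualification.

### 4.3 Counterexamples to the original statement

In our notation, [9, Theorem 4.2] reads as follows.

**Statement LF.** *Assume that $\nabla f$, $F$, and $\nabla F$ are Hölder continuous in $w$ on $\mathcal F$, with a common order and an integrable constant $\kappa(\omega)$. If a feasible accumulation point $w^*$ of KKT points of (3.1) satisfies the GMFCQ and (2.3), then it is LF-stationary with probability one.*

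**Example 4.1** Let $n=m=1$, $\sigma=1$, and let $p$ be uniform on $\Omega=[0,1]$. Omit $g$ and $h$, and put $f:=x^2+(y-2)^2$. Each of the following choices of $F$ refutes Statement LF, for every sequence $\rho_k\to\infty$.

| Case | $F(x,y,\omega)$ | $w^*$ | $-\mathbb E[\nabla\theta(w^*,\omega)]$ | Active $\omega$ | $\nabla c_1(w^*,\omega)$ for active $\omega$ |
|---|---|---|---|---|---|
| (a) | $y-1-\omega$ | $(0,1)$ | $(0,3)$ | $\{0\}$ | $(0,1)$ |
| (b) | $y-1+\omega x$ | $(0,1)$ | $(0,2)$ | $[0,1]$ | $(\omega,1)$ |
| (c) | $\tanh^3(y-1)-\omega$ | $(0,1)$ | $(0,2)$ | $\{0\}$ | $(0,0)$ |
| (d) | $y-\omega$ | $(0,0)$ | $(0,5)$ | $[0,1]$ | $(0,-\omega)$ |

The objective gradients follow from $\nabla\theta=\nabla f-2u\nabla F$.

(i) *The point $w^*$ is the unique solution of (1.2).* In (a) and (c), the feasible set is $\Re\times[0,1]$, and on it the objective is $x^2$ plus a strictly decreasing function of $y$. In (b), the scenario $\omega=0$ forces $y\le1$. Hence $\mathbb E[\theta]\ge f\ge1$, and $\mathbb E[\theta]=1$ exactly at $w^*$. In (d), the feasible set is $\Re\times\{0\}$, and on it the objective is $x^2$ plus a constant.

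(ii) *It is almost surely a limit of KKT points.* Since $f$ is coercive and the other terms are nonnegative, (3.1) has an optimal solution $w^k$. This is a KKT point because the only constraint, $y\ge0$, is linear. Comparison with the origin gives $f(w^k)\le8$, so $\{w^k\}$ is bounded. By (i) and Theorem 4.1, $w^k\to w^*$ with probability one.

(iii) *The hypotheses of Statement LF hold.* The maps $\nabla f,F,\nabla F$ are globally Lipschitz in $w$, uniformly in $\omega$. The GMFCQ holds with $d=(0,-1)$ in (a)–(c) and $d=(0,1)$ in (d). In (c), this is because the active scenarios form a null set. Condition (2.3) is vacuous in (a)–(c), and its first alternative holds in (d).

(iv) *The point $w^*$ is not LF-stationary.* In (a) and (c), complementarity forces $\gamma=0$ and $\delta=0$ a.s., so $K=\{0\}$. In (b), we would need $\delta\ge0$ with $\mathbb E[\omega\delta(\omega)]=0$ and $\mathbb E[\delta(\omega)]=2$. The first equation forces $\delta=0$ a.s., contradicting the second. In (d), every vector in $K$ has a nonpositive second component.

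Both changes made in Theorem 4.2 are therefore needed. In (a) and (b), the EMFCQ holds, so strengthening the qualification alone does not repair Statement LF. In (c) and (d), every vector in $A$ has a nonpositive second component, so $w^*$ is not a KKT point. Thus allowing point masses alone does not repair it either.

**Remark 4.2** The proof in [9] passes from membership in the closed cones generated by scenarios outside arbitrary null sets to a representation by a density. This step precedes equation (4.27) of [9] and is used again in part (ii) of that proof. Case (b) shows that it is invalid. For every null set $B$, the vector $(0,2)$ lies in the closed convex cone generated by $\{(\omega,1)\mid\omega\in[0,1]\setminus B\}$, but it has no such representation.

### 4.4 Existence of multiplier functions

We now determine when the original conclusion survives. Note that $A$ and $K$ do not depend on $f$.

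**Theorem 4.3** *Fix all data except $f$, and let $w^*$ be a feasible point of (1.2) satisfying the EMFCQ. The following are equivalent.*

(i) *$A\subseteq K$.*

(ii) *For every $f$ satisfying the standing assumptions, with probability one, if $w^*$ is an accumulation point of KKT points of (3.1), then it is LF-stationary.*

**Proof.** The convex cone $K$ contains all $\pm\nabla h_j(w^*)$. Under (i), the KKT conditions at $w^*$ therefore imply LF-stationarity, and (ii) follows from Theorem 4.2.

Conversely, assume (ii), and let $G_t(w^*)=0$. Choose

$$
f(w,\omega):=\|w-w^*\|^2-\arctan G_t(w)-\sigma\|u(w,\omega)\|^2 .
$$

Then $\theta(w)=\|w-w^*\|^2-\arctan G_t(w)$ is coercive, vanishes at $w^*$, and is positive at every other feasible point of (1.2). Problem (3.1) has optimal solutions $w^k$, and comparison with $w^*$ gives $\theta(w^k)\le0$. They are thus bounded, and they converge to $w^*$ by Theorem 4.1.

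By (2.1), the ordinary Mangasarian-Fromovitz qualification for $\mathcal F$ holds at $w^*$, and hence at all nearby points of $\mathcal F$. So $w^k$ is a KKT point of (3.1) for large $k$. Now (ii) gives $\nabla G_t(w^*)=-\nabla\theta(w^*)\in K$. ∎

**Corollary 4.1** *Put $Z_i:=\{\omega\in S\mid F_i(w^*,\omega)=0\}$. Statement LF holds, even without its Hölder assumption, under the following additional hypothesis: for every $i$ and every $\bar\omega\in Z_i$, there is a measurable $\delta\ge0$ vanishing outside $Z_i$ such that*

$$
\mathbb E[\delta(\omega)]=1,\qquad \mathbb E[\delta(\omega)\nabla F_i(w^*,\omega)]=\nabla F_i(w^*,\bar\omega).\tag{4.3}
$$

*This hypothesis holds if every point of every $Z_i$ is an atom of $p$, and in particular if $S$ is finite.*

**Proof.** By Lemma 2.1, some $d$ satisfies (2.1), and (2.2) for almost every active scenario.

If $y_i^*=0$, then $F_i(w^*,\cdot)<0$ a.s. Hence $F_i(w^*,\cdot)\le0$ on $S$ and $p(Z_i)=0$. By (4.3), $Z_i$ is empty. So $\nabla c_i(w^*,\bar\omega)$ is a positive multiple of $-e_i$ for every $\bar\omega\in S$.

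If $y_i^*>0$, the active scenarios form the set $Z_i$, on which $\nabla c_i=y_i^*\nabla F_i$. By (4.3), each $\bar\omega\in Z_i$ satisfies $\nabla c_i(w^*,\bar\omega)=\mathbb E[\delta(\omega)\nabla c_i(w^*,\omega)]$.

In both cases, $\nabla c_i(w^*,\bar\omega)$ lies in $K$ and has negative inner product with $d$, for every active $\bar\omega$. The other vectors of $A$ have these properties by Definition 2.2 and (2.1). Thus the EMFCQ holds and $A\subseteq K$. By Theorem 4.2, $w^*$ is a KKT point, and hence LF-stationary.

For an atom $\bar\omega$, take $\delta:=\mathbf 1_{\{\bar\omega\}}/p(\{\bar\omega\})$ in (4.3). ∎

## 5 Conclusions

We have shown that the stationary point theorem of [9] fails for two reasons. An almost sure constraint qualification can miss the scenarios that bound the feasible set, and limiting multipliers need not have densities. For smooth data on a compact sample space, imposing the EMFCQ and allowing point masses repairs the theorem, and the proof reduces to one convex hull argument. Under the EMFCQ, the original conclusion holds for all objectives exactly when $A\subseteq K$.

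## References

[1] W. Achtziger and C. Kanzow, *Mathematical programs with vanishing constraints: Optimality conditions and constraint qualifications*, Mathematical Programming, 114 (2008), 69–99.

[2] R. Andreani, G. Haeser and J.M. Martínez, *On sequential optimality conditions for smooth constrained optimization*, Optimization, 60 (2011), 627–641.

[3] S.I. Birbil, G. Gürkan and O. Listes, *Solving stochastic mathematical programs with complementarity constraints using simulation*, Mathematics of Operations Research, 31 (2006), 739–760.

[4] C. Geiersbach and J. Milz, *Sample-based consistency in infinite-dimensional conic-constrained stochastic optimization*, arXiv:2507.06982, version of March 2026.

[5] F.J. Gould and J.W. Tolle, *A necessary and sufficient qualification for constrained optimization*, SIAM Journal on Applied Mathematics, 20 (1971), 164–172. (The source of the idea, used in Theorem 4.3, of testing a qualification against all objectives.)

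[6] R. Hettich and K.O. Kortanek, *Semi-infinite programming: Theory, methods, and applications*, SIAM Review, 35 (1993), 380–429.

[7] F. John, *Extremum problems with inequalities as subsidiary conditions*, in Studies and Essays Presented to R. Courant on his 60th Birthday, Interscience, New York, 1948, 187–204.

[8] G.H. Lin, *Combined Monte Carlo sampling and penalty method for stochastic nonlinear complementarity problems*, Mathematics of Computation, 78 (2009), 1671–1686.

[9] G.H. Lin and M. Fukushima, *Optimality conditions and combined Monte Carlo sampling and penalty method for stochastic mathematical programs with complementarity constraints and recourse*, manuscript, June 2005, revised March 2006. Earlier version: Technical Report 2005-005, Department of Applied Mathematics and Physics, Kyoto University.

[10] Y. Liu, H. Xu and J.J. Ye, *Penalized sample average approximation methods for stochastic mathematical programs with complementarity constraints*, Mathematics of Operations Research, 36 (2011), 670–694.

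[11] E.J. McShane, *The Lagrange multiplier rule*, American Mathematical Monthly, 80 (1973), 922–925.

[12] R.T. Rockafellar and R.J-B. Wets, *Stochastic convex programming: Singular multipliers and extended duality*, Pacific Journal of Mathematics, 62 (1976), 507–522.

[13] V.S. Varadarajan, *On the convergence of sample probability distributions*, Sankhyā, 19 (1958), 23–26.

## Appendix: The second alternative in (2.3)

If $F_i(w^*,\cdot)$ is positive somewhere on $S$, the constraints with index $i$ reduce near $w^*$ to the equation $y_i=0$. This is familiar from programs with vanishing constraints [1], and it suggests the following extension.

*Let $w^*$ be a feasible accumulation point as in Theorem 4.2, and put $J:=\{i\mid p(F_i(w^*,\omega)>0)>0\}$. Define $A'$ like $A$, but omit the constraints $-y_i\le0$ and $c_i\le0$ for $i\in J$. Suppose that the $\nabla h_j(w^*)$ are linearly independent, and that some $d$ orthogonal to them and to all $e_i$, $i\in J$, satisfies $d^Ta<0$ on $A'$. Then, with probability one, $w^*$ is a KKT point of (1.2).*

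**Proof.** Pass to a subsequence with $w^k\to w^*$, and let $i\in J$. Feasibility gives $y_i^*=0$, and Lemma 3.1 gives $\mathbb E_k[v_i(w^k,\omega)^2]\to\mathbb E[v_i(w^*,\omega)^2]>0$. For large $k$, we may therefore define

$$
\hat b_i^k:=\frac{\mathbb E_k[v_i\nabla c_i]}{\mathbb E_k[v_i^2]}=e_i+y_i^k\,\frac{\mathbb E_k[v_i\nabla F_i]}{\mathbb E_k[v_i^2]},
$$

with all functions evaluated at $(w^k,\omega)$. Then $\hat b_i^k\to e_i$.

The $i$th summand in the second line of (3.2) is a real multiple of $\hat b_i^k$. Indeed, if $y_i^k>0$, then $\gamma_i^k=0$. If $y_i^k=0$, the summand is $-\gamma_i^ke_i$ and $\hat b_i^k=e_i$.

Now repeat the proof of Theorem 4.2 with $A'$ in place of $A$, adding the vectors $\hat b_i^k$, $i\in J$, to the list of the $b_j^k$. Their limits $e_i$ and the $\nabla h_j(w^*)$ are linearly independent, because $h$ does not depend on $y$. Lemma 4.1 gives (4.2) with $\lambda_0>0$.

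It remains to absorb the multiples of $e_i$, $i\in J$. We have $-e_i\in A$. Also, $e_i$ is a positive multiple of $\nabla c_i(w^*,\omega)=F_i(w^*,\omega)e_i\in A$ for any $\omega\in S$ with $F_i(w^*,\omega)>0$. Hence every real multiple of $e_i$ is a nonnegative multiple of a vector in $A$, and $w^*$ is a KKT point. ∎
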